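# Guarding a Target Set from a Slower Evader with Logarithmically Many Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Bakolas solved Isaacs' target-defense game for a smooth compact convex planar target and a faster pursuer who sees the evader at every instant. We study how many observations the pursuer needs in $\mathbb R^n$, with speed ratio $\gamma<1$, initial separation $d$ and capture radius $\ell>0$. For every closed convex target, he can guarantee the exact full-information values of the capture and attack games with $\log(d/\ell)/\log(1/\gamma)+O(1)$ observations of the evader's position. In the capture game this is optimal up to the additive constant, which depends only on $\gamma$. For an arbitrary closed target, coming within $\delta$ of the value costs at most a further explicit multiple of $\log(1/\delta)$ observations, and this multiple is sharp for the worst target. Finally, we characterize the states at which finitely many observations give the exact value. For every closed target, almost every state qualifies.

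## I. Introduction

In the target-defense game of Isaacs [1], an evader tries to reach a set before a pursuer captures her. The game of kind asks who wins. The games of degree ask how close to the target a losing evader can come, and how close to the evader a losing pursuer can be when she arrives. Lee and Bakolas [2] answered these questions for a faster pursuer and a smooth compact convex planar target, and later for convex targets in $\mathbb R^n$ [3]. Their strategies use the evader's position at every instant.

The game with continuous observation is now well understood. A pursuer who also knows the evader's velocity can confine her to her initial dominance region [4], [5]. With positions alone he can confine her to any neighborhood of that region, so convexity of the target is not needed to find the value of the capture game [6], [7].

Discrete observation has an old literature [8], [9]. In particular, [8] notes that it suffices for pursuit in the plane and for a game in a half-plane. The number of observations needed for capture, with no target present, is studied in [10]–[12]. The closest result to ours is due to Ivanov and Koshkin [13]. They prove that a sampled version of Isaacs' strategy attains the exact value of the capture game if the target is convex and each pursuer travels less than his positive capture radius between samples. Their theorem also covers teams, equal speeds and convex playing fields. For one faster pursuer, their schedule takes at least order $d/\ell$ samples.

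The main contribution of this paper is to obtain the barrier and both values of [2] from logarithmically many observations, which we call *looks*. For $0\le\lambda<d$ put

$$
N_0=\frac{\log(d/\ell)}{\log(1/\gamma)},\qquad
L_\lambda=\frac{\gamma(d-\lambda)}{d-\gamma\lambda}\le\gamma,\qquad
N_1(\lambda,\delta)=\frac{\log((d-\lambda)/\delta)}{2\log(1/L_\lambda)} .
$$

We prove the following for one strictly faster pursuer, deterministic strategies, exact measurements and $\ell>0$. Each $O(1)$ depends only on $\gamma$.

1. For a closed convex target, $N_0+O(1)$ looks guarantee the exact value of either game. Capture alone requires $N_0-O(1)$ looks (Propositions 7, 10 and 11).
2. For any closed target and small $\delta$, the pursuer comes within $\delta$ of the value with $N_0+N_1(\lambda,\delta)+O(1)$ looks. Here $\lambda=\ell$ in the capture game, and $\lambda$ is the value in the attack game. For the worst target, the whole bound is sharp in the capture game and the term $N_1$ is necessary in the attack game (Propositions 10 and 11).
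3. For any closed target, finitely many looks give the exact value if and only if an interior ball condition holds. It holds at almost every state (Proposition 12).

The strategies in the first two items also work for point capture, with looks accumulating only at the instant of capture.

Section II formulates the game. Section III constructs the strategies and treats the game of kind. Section IV treats the games of degree. Section V gives an example, and Section VI concludes.

## II. Problem Formulation

The pursuer's path $p(\cdot)$ and the evader's path $e(\cdot)$ are curves in $\mathbb R^n$, $n\ge2$, of speed at most $1$ and at most $\gamma\in(0,1)$, respectively. The target $\Omega$ is nonempty and closed, and the pursuer may cross it. The *separation* of a state $(p,e)$ is $d=|p-e|$. Initially $e\notin\Omega$ and $d>\ell\ge0$.

Let $t_c$ be the first time the separation is at most $\ell$, and $t_a$ the first time $e(t)\in\Omega$. The pursuer wins if $t_c<t_a$. The evader wins if $t_a\le t_c$ and $t_a<\infty$. There are two payoffs.

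- In the *capture game* the pursuer maximizes $J_c$, which is $\operatorname{dist}(e(t_c),\Omega)$ if he wins and $0$ otherwise.
- In the *attack game* he minimizes $J_a$, which is $|p(t_a)-e(t_a)|$ if the evader wins and $0$ otherwise.

**Definition 1 (Sampled strategy).** The pursuer knows the state at $t_0=0$. At time $t_k$ he chooses, from what he has seen, a duration $\tau_k\in(0,\infty]$ and his path until $t_{k+1}=t_k+\tau_k$. This part of the path is a *leg*. At $t_{k+1}$ he makes a *look* and learns $e(t_{k+1})$. An *$N$-look strategy* makes at most $N$ looks before the game ends, in every play. The evader may know the strategy.

For a state $(p,e)$ define

$$
f(z)=|z-p|-\frac{|z-e|}{\gamma},\qquad D_\lambda=\{z:f(z)\ge\lambda\},
$$

$$
V_c=\operatorname{dist}(D_\ell,\Omega),\qquad V_a=\max_\Omega f .
$$

We call $D_\lambda$ the *dominance region* at level $\lambda$. The capture set is $\mathcal R_c=\{V_c>0\}=\{V_a<\ell\}$, and the attack set $\mathcal R_a$ is its complement. For $\ell=0$, the region $D_\ell$ is the Apollonius ball, and these are the winning sets and values of [2].

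We write $f_t$ for the function $f$ of the state at time $t$, and $B(x,r)$ for a closed ball. The letters $C,c$ denote positive constants that depend only on $\gamma$ and may change from line to line.

## III. The Game of Kind

In this section we construct strategies that keep the evader inside a given set, and then bound the number of looks from below. Fix a level $0\le\lambda<d$, and call $w=d-\lambda$ the *excess* of the state.

### A. Dominance Regions

For a point $z$, let $T=|z-e|/\gamma$. Let $a$ and $b$ be the unit vectors pointing to $z$ from $p$ and from $e$, respectively.

**Fact 1.**

(a) The function $f$ is $(1+1/\gamma)$-Lipschitz, and it decreases at rate at least $1/\gamma-1$ along every ray from $e$. Each such ray meets $\partial D_\lambda=\{f=\lambda\}$ once, at a point with
$$\frac w2<\frac{w}{1+\gamma}\le T\le\frac{w}{1-\gamma}.$$

(b) If $f(z)\ge\ell$ and the evader runs straight to $z$, she is not captured before arriving. The separation is at least $f(z)$ throughout the run.

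(c) If $z_1,z_2\notin\{p,e\}$ and $f(z_1)=f(z_2)$, then, with $R_j=|z_j-p|$,
$$R_1R_2|a_1-a_2|^2\le\gamma^2T_1T_2|b_1-b_2|^2. \tag{1}$$

*Proof.* Part (a) follows from $f(e)=d$ and the triangle inequality, which gives $|T+\lambda-d|\le\gamma T$ when $f=\lambda$. In (b), the separation at time $t\le T$ is at least
$$|z-p|-t-\gamma(T-t)=f(z)+(1-\gamma)(T-t).$$
For (c), use $R_1-R_2=T_1-T_2$ in
$$|z_1-z_2|^2=(R_1-R_2)^2+R_1R_2|a_1-a_2|^2=\gamma^2(T_1-T_2)^2+\gamma^2T_1T_2|b_1-b_2|^2. \qquad\blacksquare$$

Inequality (1) is a quantitative form of the angle comparison in [5, Lemma 8].

Fix $x\in\partial D_\lambda$ with its $T,a,b$. Put $m=b/\gamma-a=-\nabla f(x)$, and let $\nu=m/|m|$ be the outward normal. Note that $1/\gamma-1\le|m|\le1/\gamma+1$. For $s>0$ define
$$S(s)=\{z:\ |z-x+sa|-s\ge|z-e|/\gamma-T\}.$$
These sets grow as $s$ decreases, and $S(T+\lambda)=D_\lambda$.

**Proposition 1.**

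(a) *If the pursuer runs toward $x$ until he is at distance $s$ from it, the new dominance region lies in $S(s)$, whatever the evader does.*

(b) *If $\gamma^2<\theta\le1$, then $S(\theta T)\subset B(x-r\nu,r)$ for every $r\ge|m|T/(\gamma^{-2}-\theta^{-1})$.*

(c) *The set $D_\lambda$ is convex and contains $B(x-\rho\nu,\rho)$, where $\rho=\gamma(1-\gamma)w/2$.*

*Proof.* The run takes time $t=T+\lambda-s$, and $f_t(z)\le|z-x+sa|-|z-e|/\gamma+t$. This proves (a).

Put $\zeta=z-x$, $\alpha=|\zeta+sa|-s$ and $\beta=|\zeta/\gamma+Tb|-T$, so that $S(s)=\{\alpha\ge\beta\}$. Let $\varphi(u)=u^2/T+2u$. Expanding $(\alpha+s)^2$ and $(\beta+T)^2$ gives
$$
\varphi(\alpha)-\varphi(\beta)=\alpha^2\Big(\frac1T-\frac1s\Big)-2\zeta\cdot m-|\zeta|^2\Big(\frac1{\gamma^2T}-\frac1s\Big). \tag{2}
$$
The function $\varphi$ increases on $[-T,\infty)$ and $\beta\ge-T$, so the left side is nonnegative on $S(s)$. For $s=\theta T$ the first term on the right is nonpositive. Hence $|\zeta|^2\le-2r\,\zeta\cdot\nu$, which is (b).

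Since $D_\lambda\subset S(T)$, the set $D_\lambda$ has a supporting ball at every boundary point. By Fact 1(a) it is the intersection of these balls, so it is convex.

Finally take $s=T+\lambda$, so that $\alpha-\beta=f(z)-\lambda$. The right side of (2) is positive on the open ball $|\zeta|^2<-2\gamma^2T\,\zeta\cdot m$, so $f\ne\lambda$ there. This ball is connected, and $f(x-\epsilon\nu)>\lambda$ for small $\epsilon>0$. It therefore lies in $D_\lambda$. Its radius is $\gamma^2T|m|\ge\rho$. ∎

**Remark 1.** Convexity of $D_\lambda$ is known [13], [14]. The case $s=T$ is the argument of [13, Lemma 4.1]: after a blind run of length $\lambda$, the dominance region is still behind the tangent hyperplane at $x$. Identity (2) with $s=\gamma^2T$ shows that the run may have length $\lambda+(1-\gamma^2)T$.

### B. Protecting a Set

In this subsection we ignore $\Omega$ and $\ell$. Play continues unless a look finds the separation to be zero.

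**Definition 2.** A sampled strategy *protects* a closed set $K$ at level $\lambda$ with *lag* $k_0$ if, in every play:

- (P1) the separation is at most $\lambda$ whenever $e(t)\notin\operatorname{int}K$;
- (P2) the separation at $t_k$ is at most $\gamma^{k-k_0}d$ for every $k$;
- (P3) the legs have finite total duration.

Such a strategy achieves capture in finite time for every $\ell\ge0$. If $\ell>0$, it makes at most $N_0+k_0$ looks before capture.

Property (P1) holds at any time when the current $D_\lambda$ lies in $K$, because $e(t)$ is interior to that region if the separation exceeds $\lambda$. Lags add when strategies are concatenated. In particular, $j$ initial legs that all end at separation at most $Cd$ add at most $j+C$ to the lag.

The *chase* [8] is the strategy whose every leg runs to the evader's last observed position. The separation is then at most $d-(1-\gamma)t$ at time $t$, and at most $\gamma^kd$ at the $k$th look. From a separation of at most $\lambda$, the chase therefore protects every set with lag $0$. All strategies below switch to the chase when a look shows such a separation, so we only describe them at states of positive excess.

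We first treat a set that contains $D_\lambda$ with a margin. The strategy is the velocity-dependent one of [4], [5], run with a delay.

**Proposition 2.** *If $K\supset D_\lambda+B(0,\eta w)$ with $0<\eta\le1$, then $K$ can be protected with lag $C/\eta$.*

*Proof.* Let $h=(1-\gamma)\eta w/4$. The pursuer looks at the times $kh$ and stands still during the first leg. Write $p_k,e_k$ for the positions at time $kh$. For $k\ge1$ we maintain two properties of the delayed state $(p_k,e_{k-1})$:

- its dominance region lies in the initial $D_\lambda$;
- its separation lies in $(\lambda,\ d-(1-\gamma)(k-1)h]$.

If this separation is at most $\lambda+2h$, the pursuer starts the chase. Otherwise he imagines an evader who runs from $e_{k-1}$ to $e_k$ at full speed and then rests until time $h$ has passed. While she runs, he runs toward the point $x$ where her ray meets the boundary of the delayed dominance region. While she rests, he runs toward her. The imagined separation stays above $\lambda$, since it changes at rate less than $2$.

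Consider the dominance region of the imagined pair. In the first part of the leg, $x$ stays on its boundary. At any other boundary point, with unit vectors $a',b'$, inequality (1) gives
$$\partial_tf_t=b\cdot b'-a\cdot a'=\tfrac12\big(|a-a'|^2-|b-b'|^2\big)<0 .$$
In the second part, every boundary point is nearer to the evader than to the pursuer. The pursuer is therefore approaching it, and again $\partial_tf_t<0$. So no outside point enters the region.

In the first part the imagined separation is convex in time. It would reach $\lambda$ at a time $T\le w'/(1-\gamma)$, where $w'$ is the excess of the delayed state. It therefore falls at average rate at least $1-\gamma$. In the second part it falls at rate $1$. Both properties are preserved.

The chase starts after at most $1+w/((1-\gamma)h)\le C/\eta$ looks, all at true separation at most $2d$. Until then the evader is within $2\gamma h$ of $D_\lambda$. When the chase starts, she is within $\gamma h$ of $D_\lambda$ and the separation is at most $\lambda+3h$. After a further time of at most $3h/(1-\gamma)$, the separation stays at most $\lambda$. Up to that time her distance from $D_\lambda$ is less than $4h/(1-\gamma)=\eta w$, which proves (P1). ∎

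Call a closed convex set $K\ne\mathbb R^n$ *$\rho$-round* if every boundary point lies in a ball of radius $\rho$ contained in $K$. A half-space is $\rho$-round for every $\rho$. The next result needs no margin.

**Proposition 3.** *There is $c_1=c_1(\gamma)>0$ with the following property. If $K$ is $\rho$-round, $D_\lambda\subset K$ and $w\le c_1\rho$, then $K$ can be protected with lag $C$.*

*Proof.* Put
$$\theta=\gamma^{3/2},\quad A=\frac{1+1/\gamma}{\gamma^{-2}-\theta^{-1}},\quad \eta=\frac{(\gamma-\theta)^2}{4A}<1,\quad c_1=\frac{1-\gamma}{2A+1}.$$
Let $D^j$ be the dominance region at $t_j$. Let $\sigma_j=\operatorname{dist}(D^j,\partial K)$ be attained at $x_j\in\partial D^j$ and $y_j\in\partial K$, and let $T_j$ be the evader's travel time to $x_j$. Then $(2A+1)T_0\le\rho$. If $\sigma_0\ge\eta T_0$, apply Proposition 2.

Otherwise suppose inductively that $D^j\subset K$, $T_j\le T_0$ and $\sigma_j\le T_0$. Put $r=AT_j$, and let $\nu$ be the normal of $D^j$ at $x_j$. A supporting half-space of $K$ at $y_j$ contains $D^j+B(0,\sigma_j)$. Its normal is therefore $\nu$, and $y_j=x_j+\sigma_j\nu$. Since $2r+\sigma_j\le\rho$,
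$$B(x_j-2r\nu,2r)\subset B(y_j-\rho\nu,\rho)\subset K .$$
Every $z\in B(x_j-r\nu,r)$ satisfies $|z-x_j+2r\nu|^2\le4r^2-|z-x_j|^2$. Hence $z\in K$ and
$$\operatorname{dist}(z,\partial K)\ge\frac{|z-x_j|^2}{4r}. \tag{3}$$

The pursuer runs toward $x_j$ until he is at distance $\theta T_j$ from it, and then looks. By Proposition 1, the dominance region stays in $B(x_j-r\nu,r)$, so (P1) holds. By Fact 1(a), the new excess is at most $2r/\gamma$.

If $\sigma_{j+1}\ge\eta T_j$, the margin is at least a constant multiple of the new excess, and Proposition 2 finishes with lag $C$. Otherwise (3) gives $|x_{j+1}-x_j|\le(\gamma-\theta)T_j$. Then
$$T_{j+1}+\lambda=|x_{j+1}-p(t_{j+1})|\le\gamma T_j,$$
and the induction continues.

As long as it continues, $T_j+\lambda\le\gamma^j(T_0+\lambda)\le\gamma^jd/(1-\gamma)$. The duration of leg $j$ and the separation at its end are therefore at most $C\gamma^jd$. This gives (P2) and (P3). ∎

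When $K$ is only slightly larger than $D_\lambda$, the first legs must be short. We next find how fast they can grow.

**Definition 3.** A leg of duration $\tau$ that starts at the state $(p,e)$ and ends at $p'$ is *safe* for a nonempty closed set $Z$ if
$$|z-p'|+\tau\le\lambda+|z-e|/\gamma\qquad\text{for all }z\in Z. \tag{4}$$

The quantity $|z-p(t)|+t$ is nondecreasing in $t$. Hence every initial part of a safe leg is safe, and $f_t\le\lambda$ on $Z$ throughout the leg, whatever the evader does.

**Proposition 4.** *Suppose a leg of duration $\tau$ is safe for $Z$ and ends at a state $(p,e)$ of excess $w>0$. Let $L=L_\lambda$ at that state. If*
$$\frac1t\ge\frac{L^2}{\tau}+\frac{10}{(1-\gamma)w}, \tag{5}$$
*then there is a constant-velocity leg of duration $t$ from $(p,e)$ that is safe for $Z$.*

*Proof.* Let $p'$ minimize the convex function
$$F(q)=\max_{z\in Z}\big(|z-q|-|z-e|/\gamma\big)$$
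over $B(p,t)$. Suppose, for a contradiction, that $F(p')+t=\lambda+\epsilon$ with $\epsilon>0$.

For a maximizer $z$ at $p'$, put $T=|z-e|/\gamma$ and $R=|z-p'|=T+\lambda+\epsilon-t$. Since $f\le\lambda$ on $Z$, we have $T\ge w/2$. Since $R\le\gamma T+d+t$, we have $T\le(w+2t)/(1-\gamma)$. Using $\gamma/L=1+(1-\gamma)\lambda/w$, we get
$$\frac RT\ge1+\frac{(1-\gamma)\lambda}{w+2t}-\frac{2t}{w}\ge\frac\gamma L\Big(1-\frac{4t}w\Big).$$
By (5), $t\le(1-\gamma)w/10$. Thus $R>0$ and $\gamma T/R\le\kappa$, where $\kappa=L/(1-4t/w)<1$.

The subdifferential of $F$ at $p'$ is the convex hull of the gradients of the active functions. The optimality condition therefore gives finitely many maximizers $z_j$ and convex weights $\mu_j$ with
$$\bar a\cdot(p'-p)=t|\bar a|,\qquad \bar a=\sum_j\mu_ja_j,$$
where $a_j$ is the unit vector from $p'$ to $z_j$. Let $b_j$ be the unit vector from $e$ to $z_j$, and $\bar b=\sum_j\mu_jb_j$. Applying (1) at the state $(p',e)$ gives
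$$1-|\bar a|^2=\tfrac12\sum_{i,j}\mu_i\mu_j|a_i-a_j|^2\le\kappa^2(1-|\bar b|^2).$$
In particular $|\bar a|\ge|\bar b|$, so
$$1-|\bar a|\le\kappa^2(1-|\bar b|). \tag{6}$$

Let $e-\gamma y$, with $|y|\le\tau$, be the evader's position at the start of the previous leg. Safety of that leg gives
$$R_j+a_j\cdot(p'-p)+\tau\le|z_j-p|+\tau\le\lambda+|T_jb_j+y|.$$
From $|T_jb_j+y|^2\le(T_j+\tau)^2-2T_j(\tau-b_j\cdot y)$ and $T_j\ge w/2$ we obtain
$$|T_jb_j+y|\le T_j+\tau-\frac{w}{w+2\tau}(\tau-b_j\cdot y).$$
Combine the last two displays, average with the weights $\mu_j$, and use (6):
$$\epsilon\le t(1-|\bar a|)-\frac{w\tau}{w+2\tau}(1-|\bar b|)\le(1-|\bar b|)\Big(t\kappa^2-\frac{w\tau}{w+2\tau}\Big).$$
By (5), $tL^2(1/\tau+2/w)\le1-8t/w\le(1-4t/w)^2$. The last bracket is therefore nonpositive, a contradiction. ∎

**Proposition 5.** *Let $K\subset B(e,2w/(1-\gamma))$ be $\rho$-round, with $\rho=\gamma(1-\gamma)w/2$. Suppose some first leg of duration $\tau\le w$ is safe for $Z=\mathbb R^n\setminus\operatorname{int}K$. Then $K$ can be protected with lag $N_1(\lambda,\tau)+C$.*

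*Proof.* Here $w$ and $L=L_\lambda$ refer to the initial state, and $w',L'$ to the current one. Put $A_1=25/(1-\gamma)$ and $\bar\tau=\epsilon w$. Choose $\epsilon=\epsilon(\gamma)>0$ so small that
$$\frac{A_1}{w}\le\frac{\gamma(1-\gamma)}{2\bar\tau},\qquad \frac{10}{(1-\gamma)c_1\rho}\le\frac{\gamma(1-\gamma)}{\bar\tau}. \tag{7}$$
Both stages below use safe legs. The dominance region therefore stays in $K$, so (P1) holds, $w'\le Cw$, and the separation is at most $Cd$.

*Stage 1: growing legs.* Put $\tau_0=\min(\tau,\bar\tau)$ and
$$\frac1{\tau_{k+1}}=\max\Big\{\frac1{\bar\tau},\ \frac{L^2}{\tau_k}+\frac{A_1}w\Big\}.$$
By (7), $\tau_{k+1}\ge\min(\bar\tau,\tau_k/\gamma)$.

Suppose $\tau_k<\bar\tau$. Then $t_{k+1}\le\tau_k/(1-\gamma)$. At that time $|w'/w-1|\le\xi$, where $\xi=2\tau_k/((1-\gamma)w)\le1/2$. Hence $L'\le(1+\xi)L$ and $L'^2\le L^2+\frac52\xi$. It follows that
$$\frac{L'^2}{\tau_k}+\frac{10}{(1-\gamma)w'}\le\frac{L^2}{\tau_k}+\frac{A_1}w,$$
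so Proposition 4 supplies a safe leg of duration $\tau_{k+1}$.

While $\tau_k<\bar\tau$, the recursion and (7) give $1/\tau_k\le L^{2k}/\tau+1/(2\bar\tau)$. This forces $L^{2k}>\tau/(2\bar\tau)\ge\tau/w$. A leg of duration $\bar\tau$ is therefore completed within $N_1(\lambda,\tau)+2$ legs, and the stage ends there.

*Stage 2: boundedly many legs of duration $\bar\tau$.* If a look shows $w'\le c_1\rho$, Proposition 3 finishes with lag $C$. Otherwise (7) and Proposition 4 supply a safe constant-velocity leg of duration $\bar\tau/\gamma$. The pursuer follows it for time $\bar\tau$ only, looks, and repeats.

Number the states of this stage from $0$. Fix $z\in\partial K$, and let $g_j\ge0$ be the value of $\lambda-f(z)$ at the $j$th state. Along the planned leg, the function
$$s\mapsto\lambda+|z-e_j|/\gamma-s-|z-p(s)|$$
is concave, equals $g_j$ at $s=0$, and is nonnegative at $s=\bar\tau/\gamma$. It is therefore at least $(1-\gamma)g_j$ at $s=\bar\tau$. Thus
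$$g_{j+1}\ge(1-\gamma)g_j+\Big(\bar\tau+\frac{|z-e_{j+1}|-|z-e_j|}{\gamma}\Big).$$
The brackets are nonnegative and their sum telescopes, so
$$g_M\ge(1-\gamma)^M\big(M\bar\tau-\operatorname{diam}K/\gamma\big).$$
Choose $M=M(\gamma)$ so that the last factor is at least $w$. If the stage lasts $M$ legs, then $f\le\lambda-cw$ on $\partial K$. Since $f$ is Lipschitz, the dominance region is at distance at least $cw'$ from $\partial K$. Proposition 2 then finishes with lag $C$. ∎

We collect the three cases needed later.

**Proposition 6.** *The following hold at level $\lambda$.*

(a) *Every closed half-space containing $D_\lambda$ can be protected with lag $C$.*

(b) *For $0<\delta\le w$, the set $D_\lambda+B(0,\delta)$ can be protected with lag $N_1(\lambda,\delta)+C$.*

(c) *If a first leg of duration $\tau\le\min(\lambda,w/2)$ is safe for $Z$, then some set $K$ with $Z\cap\operatorname{int}K=\varnothing$ can be protected with lag $N_1(\lambda,\tau)+C$.*

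*Proof.* Part (a) is a case of Proposition 3.

In (b), the set has the roundness and size required in Proposition 5, by Proposition 1(c) and Fact 1(a). Outside its interior, $f\le\lambda-(1/\gamma-1)\delta$. Standing still for time $(1-\gamma)\delta$ is therefore safe. Since $L_\lambda\le\gamma$, multiplying $\delta$ by a constant changes $N_1$ by at most $C$.

In (c), let the leg end at $p'$, and let $K$ be the dominance region of $(p',e)$ at level $\lambda-\tau$. By (4), $Z$ lies outside $\operatorname{int}K$, and the leg is safe for the whole complement of $\operatorname{int}K$. The excess $|p'-e|-\lambda+\tau$ lies in $[w,2w]$, so Proposition 5 applies to $K$. ∎

### C. The Barrier

The count $N_0$ for capture alone goes back to work on intermittent sensing [11], and evasion during one straight leg is solved in [12]. We need a lower bound for arbitrary curved legs, so we include a proof.

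**Proposition 7.** *Let $\ell>0$. If an $N$-look strategy wins in every play, then $N\ge N_0-C$.*

*Proof.* Suppose a leg starts at separation at least $\Delta=s^2\ell$, where $s\ge s_*$ and $s_*=s_*(\gamma)$ is large. Put $\varrho=5\sqrt{\ell\Delta/\gamma}$. We claim that the evader can avoid capture during the leg and, if its duration $\tau$ is finite, end at separation at least $\gamma\Delta-2\varrho$. Measure time from the start of the leg.

If $\tau\le\Delta$, she runs directly away from $p(0)$. The separation stays at least $\gamma\Delta>\ell$.

If $\Delta<\tau\le2\Delta/\gamma$, choose a unit vector $v$ with $v\cdot(e-p(\tau))\ge0$, and a two-dimensional disc of radius $\varrho$ centered at the origin. By time $t'=\varrho/\gamma$ she moves to $e+\xi$, for a point $\xi$ of the disc, and afterwards she moves with velocity $\gamma v$. For large $s_*$ we have $\Delta-2t'>\ell$, so she is not captured by time $t'$.

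She is captured later only if $\xi$ is within $\ell$ of the curve $t\mapsto p(t)-e-\gamma(t-t')v$, whose length is at most $4\Delta/\gamma$. Such points are covered by at most $5\Delta/(\gamma\ell)$ balls of radius $2\ell$. These cover an area of the disc of at most $20\pi\ell\Delta/\gamma<\pi\varrho^2$, so some $\xi$ avoids capture. The final separation is at least $\gamma\tau-2\varrho$.

When $\tau=2\Delta/\gamma$, this last bound is at least $\Delta$. A longer or infinite leg can therefore be cut into blocks of that duration, with at most one shorter final block. This proves the claim.

For large $s_*$ we have $\gamma\Delta-2\varrho\ge\ell(\sqrt\gamma\,s-10/\gamma)^2$. Iterating $s\mapsto\sqrt\gamma\,s-10/\gamma$ from $s_0=\sqrt{d/\ell}$ gives $s_j\ge\gamma^{(j-N_0)/2}-C$. If $N$ is below $N_0$ by a sufficiently large constant, then $s_j\ge s_*$ for all $j\le N$. The evader then survives either an infinite leg or $N+1$ looks, a contradiction. ∎

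**Proposition 8.** *Let $\Omega$ be closed and convex, and let $\ell>0$. From $\mathcal R_a$ the evader wins against any pursuer. From $\mathcal R_c$, the least $N$ for which an $N$-look strategy wins in every play satisfies $|N-N_0|\le C$.*

*Proof.* The first statement is Fact 1(b). In $\mathcal R_c$, some closed half-space contains $D_\ell$ and misses $\Omega$. Apply Proposition 6(a) with $\lambda=\ell$ for the upper bound, and Proposition 7 for the lower bound. ∎

**Remark 2.** For a convex target, the bound does not depend on how close the state is to the barrier.

## IV. The Games of Degree

By Fact 1(b), the evader secures $J_c\le V_c$ in $\mathcal R_c$ by running to a point of $D_\ell$ nearest to $\Omega$ and staying there. In $\mathcal R_a$ she secures $J_a\ge V_a$ by running to a maximizer of $f$ on $\Omega$. These bounds hold even against continuous observation. A pursuer strategy that guarantees the reverse inequality therefore forms a saddle point with her straight run.

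Both games use the following lower bound.

**Proposition 9.** *Let $\ell\le\lambda<d$, $\delta>0$ and $\Omega\cap\operatorname{int}D_\lambda=\varnothing$. Suppose a sampled strategy keeps $f_t\le\lambda+\delta$ on the initial $\partial D_\lambda$ for all $t\le w/4$, in every play. Against an evader who flees along the initial line of sight, it makes at least $N_1(\lambda,\delta)-C$ looks by time $w/4$.*

*Proof.* By Fact 1(a) and the speed bounds, the game cannot end by time $w/4$. Let $v=(e-p)/d$ and $L=L_\lambda$. Let $t_k$ be the look times against $e(t)=e+\gamma tv$.

Suppose $t_k<w/4$, and put $t=\min(t_{k+1},w/4)$. At $t_k$ the evader could turn toward any $z\in\partial D_\lambda$ without changing $p(t)$. Hence
$$|z-p(t)|+t-t_k\le\lambda+\delta+|z-e(t_k)|/\gamma. \tag{8}$$

Take two boundary points $z_\pm$ that are symmetric about the line of sight. Let their directions from $e$ make the angle $\chi\in(0,1]$ with $v$, and let their directions $a_\pm$ from $p$ make the angle $\psi$ with $v$. They have the same travel time $T$. Since $|z_\pm-p(t)|\ge T+\lambda-a_\pm\cdot(p(t)-p)$, the average of these two distances is at least $T+\lambda-t\cos\psi$. Also
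$$\frac{|z_\pm-e(t_k)|}{\gamma}\le T-t_k+\frac{Tt_k(1-\cos\chi)}{T-t_k}.$$
Averaging (8) and using $T\ge w/2$ gives
$$t(1-\cos\psi)\le\delta+\tfrac12\chi^2t_k(1+4t_k/w). \tag{9}$$

Projection onto $v$ gives $T+\lambda\ge d+\gamma T\cos\chi$, so $T\ge w/(1-\gamma\cos\chi)$. Therefore
$$\sin\psi=\frac{\gamma T}{T+\lambda}\sin\chi\ge\frac{L(1-\gamma)}{1-\gamma\cos\chi}\sin\chi,$$
and
$$1-\cos\psi\ge\tfrac12\sin^2\psi\ge\frac{L^2\chi^2}{2(1+C\chi^2)} .$$

Suppose $\max(t_k,\delta)\le u_k<w/4$, and take $\chi^2=\sqrt{\delta/u_k}$. Then (9) yields, for a constant $A_2=A_2(\gamma)$,
$$t\le u_{k+1}:=L^{-2}u_k\Big(1+A_2\sqrt{\delta/u_k}+A_2\,u_k/w\Big).$$

Start this recursion at $u_0=\delta$, and let $J$ be the first index with $u_J\ge w/4$. By induction, $t_k\le u_k<w/4$ for all $k<J$. Since $u_{k+1}\ge\gamma^{-2}u_k$, the sums of $\sqrt{\delta/u_k}$ and of $u_k/w$ over $k<J$ are at most $C$. Thus $w/4\le u_J\le CL^{-2J}\delta$, and $J-1\ge N_1(\lambda,\delta)-C$. ∎

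### A. Capture Game of Degree

**Proposition 10.** *Let $\ell>0$.*

(a) *If $\Omega$ is closed and convex and the state is in $\mathcal R_c$, then $N_0+C$ looks suffice to guarantee $J_c\ge V_c$. At least $N_0-C$ looks are necessary.*

(b) *If $\Omega$ is any closed set, $0<\delta<V_c$ and $\delta\le d-\ell$, then $N_0+N_1(\ell,\delta)+C$ looks suffice to guarantee $J_c\ge V_c-\delta$.*

(c) *For all initial positions and every $V>0$, there is a compact target with $V_c=V$ for which the guarantee in (b) needs at least $N_0+N_1(\ell,\delta)-C$ looks, for every such $\delta$.*

*Proof.* (a) Some closed half-space $K\supset D_\ell$ is at distance $V_c$ from $\Omega$. Protect it at level $\ell$ by Proposition 6(a). By (P1), the evader remains in $K$ until she is captured. The lower bound is Proposition 7.

(b) Argue in the same way with $K=D_\ell+B(0,\delta)$ and Proposition 6(b).

(c) Take $\Omega=\{z:\operatorname{dist}(z,D_\ell)=V\}$ and $w=d-\ell$. Consider an $N$-look strategy that guarantees $J_c\ge V-\delta$.

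Suppose that in some play $f_t(z)>\ell+(1+1/\gamma)\delta$ for some $t\le w/4$ and $z\in\partial D_\ell$. Let $\nu$ be the normal at $z$. Then $f_t(z+\delta'\nu)>\ell$ for some $\delta'\in(\delta,V)$. The evader runs to this point and stays there. Since $z+V\nu\in\Omega$, she obtains $J_c\le V-\delta'$, a contradiction.

Proposition 9 now shows that a fleeing evader forces $N_1(\ell,\delta)-C$ looks by time $w/4$. At the last $t_k\le w/4$, the separation is at least $d/2$. The strategy wins in every continuation because $V-\delta>0$. By Proposition 7, the evader can force $N_0-C$ further looks. ∎

**Remark 3.** The upper bound in (a) extends to a team of strictly faster pursuers in $\mathbb R^n$. Suppose the intersection $D$ of their dominance regions $D^i$ misses the convex target. The proof of [13, Lemma 4.2] gives sets $H_i\supset D^i$, each a half-space or $\mathbb R^n$, whose intersection is at distance $\operatorname{dist}(D,\Omega)$ from $\Omega$. If each pursuer protects his own $H_i$, the team secures this distance. Pursuer $i$ uses at most $\log(d_i/\ell_i)/\log(1/\gamma_i)+C(\gamma_i)$ looks.

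### B. Attack Game of Degree

**Proposition 11.** *Let $\ell>0$.*

(a) *If $\Omega$ is closed and convex and the state is in $\mathcal R_a$, then $N_0+C$ looks suffice to guarantee $J_a\le V_a$.*

(b) *If $\Omega$ is any closed set, the state is in $\mathcal R_a$ and $0<\delta\le d-V_a$, then $N_0+N_1(V_a,\delta)+C$ looks suffice to guarantee $J_a\le V_a+\delta$.*

(c) *For all initial positions and every $\lambda\in[\ell,d)$, there is a compact target with $V_a=\lambda$ for which the guarantee in (b) needs at least $N_1(\lambda,\delta)-C$ looks.*

*Proof.* (a) Since $e\notin\Omega$, the level $\lambda=V_a$ lies in $[\ell,d)$. The open convex set $\operatorname{int}D_\lambda$ misses $\Omega$. Hence some closed half-space $K\supset D_\lambda$ has interior disjoint from $\Omega$. Protect $K$ at level $\lambda$. By (P1), any attack occurs at separation at most $V_a$.

(b) Put $\lambda=V_a+\delta/2$ and $K=D_\lambda+B(0,\gamma\delta/4)$. By Fact 1(a), $f>V_a$ on $K$, so $K$ misses $\Omega$. Protect $K$ at level $\lambda$ by Proposition 6(b). Since $L_\lambda$ decreases with $\lambda$, we have $N_1(\lambda,\gamma\delta/4)\le N_1(V_a,\delta)+C$.

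(c) Take $\Omega=\partial D_\lambda$. If $f_t(z)>\lambda+\delta$ for some $z\in\Omega$ and $t\le w/4$, the evader obtains $J_a>\lambda+\delta$ by Fact 1(b). So Proposition 9 applies to every strategy with the stated guarantee. ∎

**Remark 4 (Point capture).** The strategies in parts (a) and (b) of Propositions 10 and 11 give the same payoff guarantees when $\ell=0$, since their constructions allow $\lambda=0$. The game still ends in finite time. For convex targets, and so for those of [2], the pursuer attains $V_c$ and $V_a$ exactly while the separation at his $k$th look is at most $C\gamma^kd$.

### C. Exact Values for Nonconvex Targets

Fix $e$, and let $Q$ be the set of pursuer positions that are at least as good for him as $p$. Among the points with $|q-e|>\ell$, this is
$$Q=\{q:V_c(q,e)\ge V_c(p,e)\}\quad\text{in }\mathcal R_c,\qquad Q=\{q:V_a(q,e)\le V_a(p,e)\}\quad\text{in }\mathcal R_a.$$

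**Proposition 12.** *Let $\ell>0$ and let $\Omega$ be closed. An $N$-look strategy guarantees the exact value, for some finite $N$, if and only if $p$ lies in a closed ball of positive radius contained in $Q$. For every $e\notin\Omega$, this holds for Lebesgue-almost every $p$ with $|p-e|>\ell$.*

*Proof.* In the capture game put $\lambda=\ell$ and $Z=\{z:\operatorname{dist}(z,\Omega)\le V_c\}$. In the attack game put $\lambda=V_a$ and $Z=\Omega$. In both cases, for $|q-e|>\ell$,
$$q\in Q\iff|z-q|\le\lambda+|z-e|/\gamma\quad\text{for all }z\in Z.$$
In the capture game this uses that $Z$ is the closure of $\{\operatorname{dist}(\cdot,\Omega)<V_c\}$, and that a dominance region is the closure of its interior. So for $\tau\le w/4$, a leg of duration $\tau$ from $p$ to $p'$ is safe for $Z$ exactly when $B(p',\tau)\subset Q$.

If $Q$ contains a ball containing $p$, shrink it toward $p$ until its radius is at most $\min(\lambda,w/4)$. This gives a safe first leg. Proposition 6(c) then gives a strategy with finite lag that keeps the separation at most $\lambda$ whenever $e(t)\in Z$. This strategy guarantees the value.

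Conversely, take a strategy that guarantees the value, and an initial part of its first leg of duration $\tau\le w/4$. Suppose (4) fails at some $z\in Z$. An evader running toward $z$ then has $f_\tau(z)>\lambda$, and the game has not ended. In the attack game she obtains $J_a>V_a$ by Fact 1(b). In the capture game she can reach a point near $z$ that is strictly closer than $V_c$ to $\Omega$. Both are impossible. The leg is therefore safe, and $p\in B(p(\tau),\tau)\subset Q$.

For the last statement, note that $V_a(\cdot,e)$ is convex. On the open set where $V_c(\cdot,e)>0$,
$$V_c(q,e)=\min_{|b|=1,\ y\in\Omega}|x(q,b)-y|,$$
where $x(q,b)$ is the boundary point of the dominance region in direction $b$ from $e$. By Fact 1(a) and the implicit function theorem, $x(q,b)$ is smooth. The functions under the minimum have locally uniformly bounded second derivatives in $q$, so $V_c(\cdot,e)$ is locally semiconcave.

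By Alexandrov's theorem [15], a convex function has a second-order Taylor expansion at almost every point. The same therefore holds for both values. At such a point the gradient is nonzero. Indeed, moving $p$ a distance $t$ directly away from an optimal destination of the evader raises $f$ there by $t$. This raises $V_a$ by at least $t$ or, for small $t$, lowers $V_c$ by at least $\gamma t/(1+\gamma)$. A second-order expansion with nonzero gradient gives a ball in $Q$ through $p$. ∎

**Remark 5.** The number of looks here depends on the radius of the ball, through Proposition 6(c). The condition fails when the pursuer sees two optimal destinations in different directions, since a safe leg would have to head straight for both.

## V. Numerical Example

Take $p=(1,-0.5)$, $e=(3,1)$ and $\gamma=0.7$, as in [2], so that $d=2.5$. Let $\ell=10^{-3}$. The evader's optimal run in the capture game lasts at least $(d-\ell)/(1+\gamma)=1.47$, so a schedule with legs shorter than $\ell$ has more than $1470$ legs. Our leading term is $N_0\approx21.9$. Dividing $\ell$ by ten multiplies the first count by about ten and adds about $6.5$ to the second.

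For the worst nonconvex target, $L_\ell^2\approx0.49$, so each further decimal digit of accuracy adds about $3.2$ to $N_1$. These figures come from the formulas and describe growth rates only. The additive constants in our proofs are large, and we have not optimized them.

## VI. Conclusions

Against a slower evader and with a positive capture radius, a pursuer can guard a convex target optimally using only boundedly many more looks than capture requires. For general closed targets and fixed initial positions, the worst-case loss with $N$ looks decays like $L_\lambda^{2N}$. For each fixed closed target, finitely many looks give the exact value at almost every state. The best additive constants, sharp counts for a team that shares one sensor, and the effect of measurement noise remain open.
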